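# Abstract Argumentation and the Decoy Effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reference independence asks that new arguments which an agent rejects should not change the agent's decision. Kampik and Nieves showed that CF2 semantics satisfies a weak form of this principle. In economics, violations are measured quantitatively: a *decoy* is an option that is almost never chosen and still has a large effect. We prove that argumentation cannot avoid decoys. Take any decision function, deterministic or randomized, that returns conflict-free sets and always accepts unattacked arguments. There is a constant $c>0$, depending on the function, such that new arguments accepted with arbitrarily small probability can lower an old argument's acceptance probability by at least $c$. For functions that are also modular, such as drawing a CF2 extension uniformly, $c$ can be arbitrarily close to 1.

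We then study the worst ratio between the effect of new arguments and their acceptance probability, on frameworks with $n$ arguments and no self-attacks. Among functions that accept or attack each argument with probability at least a fixed $\beta\in(0,1/2)$, the best possible ratio is $\Theta(\log n)$. The optimal order is attained while accepting unattacked arguments with probability at least $1-\varepsilon$, for any fixed $\varepsilon>0$. A variant accepts them with certainty and has ratio $O(\log n+\alpha)$, where $\alpha$ is the size of the largest conflict-free set. Finally, a lottery over CF2 extensions has bounded ratio on frameworks of bounded degree, whatever cycles they contain.

## 1. Introduction

Abstract argumentation [3] resolves conflicts between arguments by selecting sets of them, called extensions. Kampik and Nieves [1] asked when an agent who decides in this way is economically rational. They derived the principle of *reference independence*: if arguments are added and none of them is accepted, the decision should stay the same. Among the semantics they evaluate, only naive and CF2 semantics satisfy its weak form, and they trace the violations to cycles. This suggests that an agent can avoid reference dependence by choosing the right semantics.

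Let us test this on an example. An argument $a$ attacks $b_1,\dots,b_k$, and $b_i$ attacks $b_j$ for $i<j$. The only CF2 extension is $\{a\}$. A consultant now adds an argument $u$ that attacks $a$ and is attacked by every $b_i$. The CF2 extensions become the $k+2$ singletons. Weak reference independence is respected. Yet an agent who draws an extension uniformly almost never accepts $u$, while the probability of accepting $a$ falls from $1$ to $1/(k+2)$.

This example can be repaired by giving probability $1/3$ to each of $a$, $b_1$ and $u$. We ask whether some semantics, with some way of choosing among its extensions, repairs all examples at once. If unattacked arguments must be accepted, the answer is no.

The paper makes the following contributions, for frameworks without self-attacks.

1. It proves that every conflict-free decision function that accepts unattacked arguments has decoys (Theorem 1). No symmetry, admissibility or computability is assumed. For modular functions, decoys can reverse a decision almost completely.
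2. It shows that the best ratio of effect to acceptance probability is $\Theta(\log n)$ among functions that accept or attack each argument with probability at least a fixed $\beta\in(0,1/2)$ (Theorems 2 and 3). On frameworks whose conflict-free sets have size $O(\log n)$, this order is also attained by a function that always accepts the grounded extension (Theorem 4).
3. It gives a lottery over CF2 extensions that satisfies reference independence in its original, exact form. Its ratio is at most one plus the maximum degree (Theorem 5). For this lottery, cycles alone do not produce decoys.

Sections 2 and 3 give the background. Sections 4 and 5 introduce randomized decision functions and the quantitative principle. Sections 6 to 8 contain the proofs, and Section 9 interprets the results for dialogues. Section 10 discusses related work, and Section 11 states what remains open.

## 2. Economic Rationality and Stochastic Choice

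The evidence for reference dependence concerns frequencies. In the supermarket study of Doyle et al. [5], which motivates [1], adding a product with negligible sales raised the share of one brand from 19% to 33%. The finding is that a small share had a large effect. It does not depend on the share being exactly zero.

The rational benchmark for such data is the random utility model [7]. An agent draws a preference order, independently of the menu, and picks the best available option. A new option then changes the choice only when it is itself chosen. In particular, no old option becomes more likely. This property is called *regularity*, and the decoy effect is its standard violation [6]. We measure how far an argumentation-based agent must be from this benchmark.

## 3. Theoretical Background

**Definition 1 (Argumentation Framework [3]).** An argumentation framework is a pair $AF=(AR,Attacks)$, where $AR$ is finite and $Attacks\subseteq AR\times AR$.

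Throughout, no argument attacks itself. This restriction only strengthens the impossibility results.

For $S\subseteq AR$, let $S^+$ be the set of arguments attacked by a member of $S$. The set $S$ is *conflict-free* if $S\cap S^+=\emptyset$. A *naive extension* is a maximal conflict-free set. The set $S$ *defends* $a$ if all attackers of $a$ lie in $S^+$. The *grounded extension* is obtained from $\emptyset$ by repeatedly adding defended arguments. It is conflict-free, and it is the least set that contains every argument it defends [3].

We write $AF{\downarrow}_S$ for the restriction of $AF$ to $S$, and $AF-X$ for its restriction to $AR\setminus X$. A *tournament* has exactly one attack between any two arguments, so its conflict-free sets have at most one element. A strongly connected component (SCC) is *initial* if no argument outside it attacks it.

**Definition 2 (CF2 Extensions [4]).** If $AF$ has at most one SCC, its CF2 extensions are its naive extensions. Otherwise, $E\subseteq AR$ is a CF2 extension iff, for every SCC $S$, the set $E\cap S$ is a CF2 extension of $AF{\downarrow}_{S\setminus(E\setminus S)^+}$.

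**Definition 3 (Normal Expansion, as in [1]).** $AF'=(AR',Attacks')$ is a normal expansion of $AF$, written $AF\preceq_N AF'$, iff $AF=AF'-X$ for some $X\subseteq AR'$. We call $X$ the set of *new* arguments.

## 4. Randomized Argumentation-based Decision Functions

In [1], an agent applies a semantics and then turns its extensions into one decision. Let us allow the agent to use chance as well.

**Definition 4 (Decision Function).** A decision function $\rho$ assigns to every framework a probability distribution on its conflict-free sets. If $E$ is drawn from $\rho(AF)$, we write
$$P_{AF}(a)=\Pr[a\in E],\qquad P_{AF}(Y)=\Pr[E\cap Y\ne\emptyset].$$

The distribution may depend on the whole framework, including the names of its arguments.

**Definition 5 (Properties of Decision Functions).** A decision function is:

- **founded** if $P_{AF}(a)=1$ whenever $a$ is unattacked (the term is from [8]);
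- **$\beta$-stable** if $\Pr[a\in E\cup E^+]\ge\beta$ for every argument $a$ of every framework;
- **modular** if (i) on a disjoint union it decides the parts independently, each as it would on its own, and (ii) adding an argument $o$ that attacks nothing leaves the distribution of $E\setminus\{o\}$ unchanged, with $o$ accepted iff $E$ does not attack it.

Every way of selecting a complete, grounded, preferred, ideal, semi-stable, eager, CF2 or stage2 extension is founded (see [1] for these semantics). By Definition 2, the uniform distribution on CF2 extensions is also modular.

A 1-stable function would have to return stable extensions, which need not exist. In fact, no $\beta>1/2$ is possible. In a regular tournament with $n$ arguments, $|E\cup E^+|\le(n+1)/2$ for every conflict-free $E$.

## 5. A Quantitative Principle for the Rational Man

**Definition 6 (Share, Drop and Distance).** For a decision function $\rho$ and $AF\preceq_N AF'$, define:

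- the *share* $\mathrm{sh}=P_{AF'}(AR'\setminus AR)$;
- the *drop* $\mathrm{dr}=\max_{a\in AR}\,(P_{AF}(a)-P_{AF'}(a))$, taken to be $0$ if $AR=\emptyset$;
- the *distance* $\mathrm d$, the total variation distance between $\rho(AF)$ and $\rho(AF')$.

In words, the share is the probability that at least one new argument is accepted. The distance is the largest change in the probability of any event. It also equals the least probability of disagreement over all couplings of the two decisions. Clearly $\mathrm{dr}\le \mathrm d$ and $\mathrm{sh}\le\mathrm d$. Equality $\mathrm d=\mathrm{sh}$ holds iff no subset of $AR$ becomes a more likely decision, which is regularity.

**Definition 7 (Reference Independence and Its Price).** A decision function $\rho$ is:

- **exactly reference independent** if $\mathrm{sh}=0$ implies $\mathrm d=0$, for all normal expansions;
- **robustly reference independent** if for every $c>0$ there is $\delta>0$ such that $\mathrm{sh}\le\delta$ implies $\mathrm{dr}<c$, for all normal expansions.

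The **price** $\kappa_\rho(n)$ is the least $C\ge1$ such that $\mathrm d\le C\cdot\mathrm{sh}$ for all normal expansions with $|AR'|\le n$. It is infinite if there is no such $C$.

For deterministic functions, the exact principle is the one stated for decision functions in [1]. The robust principle is mild, since it concerns only single arguments and prescribes no rate. The three-cycle example of [1] shows that chance is needed even for the exact principle.

**Proposition 1.** No deterministic founded decision function is exactly reference independent.

*Proof.* Consider the cycle $a\to b\to c\to a$. Without loss of generality the decision is $\emptyset$ or $\{a\}$, so $b$ has share $0$. After deleting $b$, the decision must be $\{c\}$. ∎

## 6. Reference Dependence Is Unavoidable

**Theorem 1 (Every Founded Decision Function Has Decoys).** Let $\rho$ be a founded decision function.

1. There is $c>0$ such that, for every $\delta>0$, some normal expansion has $\mathrm{sh}\le\delta$ and $\mathrm{dr}\ge c$. Thus $\rho$ is not robustly reference independent.
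2. Let $r\ge2$ be an integer. If $\mathrm{dr}\le C\cdot\mathrm{sh}$ for all normal expansions with at most $r^{r+1}+r^2$ arguments, then $C\ge\sqrt r/2$. In particular,
$$\kappa_\rho(n)=\Omega\big(\sqrt{\log n/\log\log n}\big).$$
3. If $\rho$ is also modular, then for every $\delta>0$ some normal expansion has $\mathrm{sh}\le\delta$ and $\mathrm{dr}\ge1-\delta$.

The idea is to give each of many conflicting blocks of arguments a label. Some block is rarely accepted. Without that block, the agent cannot know its label. With it, the agent needs the label in order to answer one of the block's arguments.

**Definition 8 (Prediction Frameworks).** Let $r,q\ge2$ be integers, and write $[q]=\{1,\dots,q\}$. Consider the triples $(i,v,f)\in[r]\times[q]\times[q]^r$. We say that $(i,v,f)$ *predicts* $(j,w,g)$ if $f_j=w$. If exactly one of two distinct triples predicts the other, the predicting triple attacks the other. Otherwise, the lexicographically smaller one attacks the larger one.

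For $z\in[q]^r$, the tournament $T_z$ has as its arguments the union of the $r$ *blocks*
$$B_{z,i}=\{(i,z_i,f): f\in[q]^r\},\qquad i\in[r].$$
The framework $O_z$ consists of $T_z$ and one *observer* $o_{i,v}$ for each $(i,v)\in[r]\times[q]$. Observers attack nothing. The attackers of $o_{i,v}$ are the arguments $(j,z_j,g)$ with $j\ne i$ and $g_i=v$. Finally, put
$$x_{z,i}=(i,z_i,z),\qquad Y_{z,i}=\{(j,z_j,g): j\ne i,\ g_i=z_i\}.$$

The frameworks $T_z$ and $O_z$ have $rq^r$ and $rq^r+rq$ arguments, respectively.

**Lemma 1.** Let $\rho$ be any decision function, and let $(AF_z)$ be either the family $(T_z)$ or the family $(O_z)$. There are $z$ and $i$ such that, writing $B=B_{z,i}$, $Y=Y_{z,i}$, $x=x_{z,i}$, $AF'=AF_z$ and $AF=AF'-B$:

1. the numbers $s=P_{AF'}(B)$ and $y=P_{AF}(Y)$ satisfy $rs+qy\le2$;
2. $x$ and all its attackers lie in $B\cup Y$.

*Proof.*

1. Choose $z$ and $i$ uniformly and independently. A conflict-free set meets at most one block, so $\mathbb E[s]\le1/r$.

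   Now fix $i$ and all coordinates of $z$ except $z_i$. The framework $AF_z-B_{z,i}$ is the same for all $q$ values of $z_i$. The corresponding $q$ sets $Y_{z,i}$ are disjoint parts of one tournament, so a conflict-free set meets at most one of them. Hence $\mathbb E[y]\le1/q$. It follows that some pair $(z,i)$ has $rs+qy\le2$.

2. The argument $x\in B$ predicts every argument of $T_z$. Therefore an attacker $(j,z_j,g)$ of $x$ must predict $x$, which means $g_i=z_i$. It lies in $B$ if $j=i$, and in $Y$ otherwise. ∎

Whenever we apply the lemma, we also write $y'=P_{AF'}(Y)$. By item 2, a set $E$ drawn from $\rho(AF')$ satisfies
$$\Pr[x\in E\cup E^+]\le s+y'.\tag{1}$$

*Proof of Theorem 1.* Apply Lemma 1 to $(O_z)$ with $q=r$, so that $s+y\le2/r$. The attackers of the observer $o=o_{i,z_i}$ are exactly the members of $Y$. Hence $P_{AF-Y}(o)=1$ by foundedness, and $P_{AF'}(o)\le1-y'$ by conflict-freeness. The two expansions
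$$AF-Y\ \preceq_N\ AF\ \preceq_N\ AF'$$
have shares $y$ and $s$, and their drops satisfy
$$\mathrm{dr}(AF-Y,AF)+\mathrm{dr}(AF,AF')\ge y'.\tag{2}$$

Let $\beta$ be the infimum of $\Pr[a\in E\cup E^+]$ over all frameworks and all their arguments $a$. We may assume $\delta\le1/2$.

*Item 1.* Suppose first that $\beta=0$. Choose a framework and an argument $a$ with $\Pr[a\in E\cup E^+]\le\delta$, and regard the attackers of $a$ as new. Their share is at most $\delta$. Without them, $a$ is accepted with probability $1$, so the drop is at least $1-\delta\geq 1/2$.

Suppose now that $\beta>0$. Choose $r$ with $2/r\le\min\{\delta,\beta/3\}$. By (1), $y'\ge\beta-s\ge2\beta/3$. By (2), one of two expansions with share at most $\delta$ has drop at least $c=\beta/3$.

*Item 2.* Adding an unattacked attacker to a lone argument has share and drop $1$, so $C\ge1$. By (2), $y'\le C(s+y)$. Let $X$ be the set of attackers of $x$. Foundedness in $AF'-X$ gives $1-P_{AF'}(x)\le C\,P_{AF'}(X)$. The events $x\in E$ and $x\in E^+$ are disjoint, so (1) yields
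$$1\le C\big(P_{AF'}(x)+P_{AF'}(X)\big)\le C(s+y')\le2C^2(s+y)\le\frac{4C^2}{r}.$$
The largest $r$ with $r^{r+1}+r^2\le n$ is $\Theta(\log n/\log\log n)$. Since $\mathrm{dr}\le\mathrm d$, the bound on $\kappa_\rho(n)$ follows.

*Item 3.* The case $\beta=0$ was settled in item 1. For $\beta>0$, choose $k$ with $(1-\beta/2)^k\le\delta/2$, and then $r=q$ with $2/r\le\min\{\beta/2,\delta/(2k)\}$.

Apply Lemma 1 separately to $k$ copies of the family $(T_z)$ with disjoint argument names. This gives expansions $AF_l\preceq_N AF'_l$ and sets $Y_l$, for $l\in[k]$, with $s_l,y_l\le\delta/(2k)$ and $y'_l\ge\beta/2$.

Let $H'$ be the disjoint union of the $AF'_l$, together with one argument $o$ that attacks nothing and is attacked by all of $Y_1\cup\dots\cup Y_k$. Build $H$ from the $AF_l$ in the same way. Then $H\preceq_N H'$, and modularity gives
$$\mathrm{sh}\le\sum_l s_l\le\frac\delta2,\qquad P_H(o)\ge1-\sum_l y_l\ge1-\frac\delta2,\qquad P_{H'}(o)=\prod_l(1-y'_l)\le\frac\delta2.\qquad∎$$

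Both basic assumptions are needed. Accepting every argument gives drop $0$, but is not conflict-free. The greedy procedure of Section 7.2, with a uniformly random order, is conflict-free and has $\mathrm d=\mathrm{sh}$, but is not founded.

Item 3 also has a reading in terms of extensions alone. For every $\delta>0$, there is a normal expansion in which at most a $\delta$ fraction of the CF2 extensions contain a new argument. Nevertheless, an old argument goes from lying in at least a $1-\delta$ fraction of the extensions to lying in at most a $\delta$ fraction.

## 7. The Price of Reference Independence

### 7.1 Lower Bounds

**Theorem 2 (Logarithmic Lower Bound).** Let $\rho$ be $\beta$-stable with $\beta>0$. Put $q=\lceil8/\beta\rceil$ and $r=\lfloor\log n/\log(2q)\rfloor$. If $r\ge8/\beta$, then $\kappa_\rho(n)\ge\beta r/4$, even on tournaments.

*Proof.* Apply Lemma 1 to $(T_z)$, which has $rq^r\le(2q)^r\le n$ arguments. Then $s\le2/r\le\beta/4$ and $y\le2/q\le\beta/4$. By (1),
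$$\mathrm d\ge y'-y\ge\beta-s-y\ge\beta/2,$$
while $\mathrm{sh}=s\le2/r$. ∎

The price remains unbounded if foundedness is weakened considerably.

**Proposition 2.** If $\rho$ accepts every unattacked argument with probability at least $1/2$, then $\kappa_\rho(r^{r+1})\ge\sqrt{r/8}$ for all integers $r\ge2$, even on tournaments.

*Proof.* Apply Lemma 1 to $(T_z)$ with $q=r$, and suppose that the price $C$ is finite. Then $y'\le y+Cs$. Deleting the attackers of $x$ and using (1) gives $1/2\le C(s+y')\le2C^2(s+y)\le4C^2/r$. ∎

So far, a decoy has been a set of arguments. In much larger frameworks, one argument is enough against any $\beta$-stable function.

**Proposition 3 (A Single Decoy).** Let $\rho$ be $\beta$-stable and let $\delta>0$. There are a tournament $AF'$ and an argument $x$ such that $P_{AF'}(x)\le\delta$ and the expansion $AF'-x\preceq_N AF'$ has $\mathrm d\ge\beta-\delta$.

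*Proof.*

1. Choose an integer $r\ge\max\{2,2/\delta\}$. Define *slots* in layers $1,\dots,r$ recursively. Layer $j$ has one slot $(j,f)$ for every function $f$ from the slots of lower layers to $[r]$.

2. A labeling $z$ of all slots by $[r]$ defines a tournament $AF_z$ with one argument $(p,z(p))$ for each slot $p$. The argument in slot $(j,f)$ attacks the argument in a lower slot $p$ if $f(p)=z(p)$, and is attacked by it otherwise. Within a layer, attacks follow a fixed order of the slots.

3. Given $z$ and $j$, let $p^*$ be the slot $(j,f)$ in which $f$ agrees with $z$ on all lower slots, and let $x$ be its argument. Let $Y$ consist of the arguments in higher slots $(j',g)$ with $g(p^*)=z(p^*)$. Every attacker of $x$ lies in layer $j$ or in $Y$. Put $s=P_{AF_z}(\text{layer }j)$ and $y=P_{AF_z-x}(Y)$.

4. Choose $z$ and $j$ uniformly and independently. Then $\mathbb E[s]\le1/r$. Next fix $j$ and the lower labels, which determine $p^*$, and then fix all other labels except $z(p^*)$. The framework $AF_z-x$ is now fixed, and the $r$ possible sets $Y$ are disjoint. Hence $\mathbb E[y]\le1/r$.

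5. Some pair $(z,j)$ therefore has $s+y\le\delta$. For this pair, $P_{AF_z}(x)\le s\le\delta$ and $\mathrm d\ge P_{AF_z}(Y)-y\ge\beta-s-y\geq\beta-\delta$. ∎

### 7.2 A Matching Decision Function

Given an order of the arguments, the *greedy set* is built by scanning them in this order and accepting each one that has no conflict with those already accepted. It is a naive extension and has the following property:

**(G)** Deleting arguments outside the greedy set does not change the greedy set.

For a conflict-free set $S$, define the *loss* of an argument $a$ by
$$\ell(a,S)=\begin{cases}0&\text{if }a\in S,\\-1&\text{if }a\in S^+,\\+1&\text{otherwise.}\end{cases}$$
The next lemma is a randomized version of Lemma 2.2 of Harutyunyan et al. [9].

**Lemma 2.** Give each argument $a$ a weight $w(a)>0$ and an independent exponential time of rate $w(a)$. Let $S$ be the greedy set for the order of increasing times. Then $\mathbb E\sum_a w(a)\ell(a,S)\le0$.

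*Proof.* Let $R$ be the set of arguments that are neither accepted nor in conflict with an accepted argument. By memorylessness, the next accepted argument is $v\in R$ with probability $w(v)/w(R)$. Accepting $v$ removes $v$ and its neighbours from $R$. Here $v$ has loss $0$, the arguments attacked by $v$ have loss $-1$, and the others have loss at most $1$. The weighted loss of the removed arguments is therefore at most
$$w(\{a\in R:a\text{ attacks }v\})-w(\{a\in R:v\text{ attacks }a\}).$$
This has expectation zero, because each attack $(a,b)$ inside $R$ contributes $w(a)w(b)/w(R)$ once with each sign. Summing over the steps proves the lemma. ∎

Let us now repeat the greedy procedure, giving priority to arguments that earlier rounds left undecided. The number of rounds must not depend on $|AR|$, since rejected arguments would then influence the decision. We therefore let a stopping signal race against the arguments.

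**Definition 9 (The Decision Function $\rho_\varepsilon$).** Let $0<\varepsilon\le1/2$, $\eta=\varepsilon/3$ and $t_0=1+\lceil3\eta^{-2}\ln(1/\eta)\rceil$. Let $\xi_{t,a}$ and $\xi_{t,*}$, for $t\ge1$ and $a\in AR$, be independent exponential variables of rate 1. For $t=0,1,2,\dots$, put
$$L_t(a)=\sum_{j=1}^t\ell(a,S_j),\qquad w_t(a)=e^{\eta L_t(a)}.$$
In round $t+1$, argument $a$ has time $\xi_{t+1,a}/w_t(a)$, and $S_{t+1}$ is the greedy set for increasing times. The *signal* of this round has time $\xi_{t+1,*}/e^{\eta^2t}$.

Let $T$ be the least $t\ge t_0$ such that the signal of round $t+1$ precedes every argument. The decision is $E=S_J$, where $J$ is uniform on $\{1,\dots,T\}$.

For the rest of this section, put
$$m=\max\{t_0,\lceil2\eta^{-2}\ln(2n^2)\rceil\}=O\big(\varepsilon^{-2}\log(n/\varepsilon)\big).$$

**Theorem 3 (Logarithmic Upper Bound).** For $0<\varepsilon\le1/2$, the function $\rho_\varepsilon$ is well defined and returns naive extensions. Moreover:

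1. Every argument $a$ of every framework satisfies $\Pr[a\notin E\cup E^+]\le\Pr[a\in E^+]+\varepsilon$. Hence $\rho_\varepsilon$ is $\frac{1-\varepsilon}2$-stable, and it accepts each unattacked argument with probability at least $1-\varepsilon$.
2. $\kappa_{\rho_\varepsilon}(n)\le2m$ for every $n\geq1$.

*Proof.* Consider frameworks with at most $n$ arguments. The sets $S_t$ are defined for all $t$, regardless of $T$.

*Stopping.* Let $W_t=\sum_aw_t(a)$. For $|\ell|\le1$, convexity gives $e^{\eta\ell}\le\cosh\eta+\ell\sinh\eta$. By Lemma 2, the expectation of $W_{t+1}$ given the first $t$ rounds is at most $W_t\cosh\eta\le W_te^{\eta^2/2}$. Thus $\mathbb E[W_t]\le ne^{\eta^2t/2}$.

Given the first $t$ rounds, the signal comes first in round $t+1$ with probability
$$\frac{e^{\eta^2t}}{e^{\eta^2t}+W_t}.\tag{3}$$
For $t\ge t_0$, it follows that $\Pr[T>t]\le e^{-\eta^2t}\,\mathbb E[W_t]\le ne^{-\eta^2t/2}$. So $T$ is finite almost surely, and
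$$\Pr[T>m]\le\frac1{2n}.\tag{4}$$

*Item 1.* If $L_t(a)>2\eta t$, then $W_t>e^{2\eta^2t}$, so (3) is at most $e^{-\eta^2t}$. Therefore
$$\Pr[L_T(a)>2\eta T]\le\sum_{t\ge t_0}e^{-\eta^2t}\le\eta^{-2}e^{-\eta^2(t_0-1)}\le\eta.$$
Since $L_T(a)/T\le1$, we obtain $\mathbb E[\ell(a,E)]=\mathbb E[L_T(a)/T]\le2\eta+\eta=\varepsilon$. This is the stated inequality. Stability follows from $\Pr[a\in E^+]\le\Pr[a\in E\cup E^+]$. For unattacked $a$, we have $\Pr[a\in E^+]=0$.

*Item 2.* Let $AF=AF'-X$ with $X\ne\emptyset$. Run the procedure on both frameworks with the same variables $\xi$, and mark the run on $AF'$ by primes. Let $A$ be the event that one of $S'_1,\dots,S'_{T'}$ meets $X$. Suppose that $A$ does not occur.

- By induction and (G), $S_t=S'_t$ for all $t\le T'$, and $w_t=w'_t$ on $AR$.
- For $t_0\le t<T'$, the earliest argument of $AF'$ in round $t+1$ precedes the signal. It belongs to $S'_{t+1}$ and hence to $AR$. So the run on $AF$ does not stop at $t$.
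- In round $T'+1$, the signal precedes all of $AR'$ and hence all of $AR$.

Thus $T=T'$, and using the same $J$ makes the two decisions equal. This proves $\mathrm d\le\Pr[A]$.

The earliest argument of round 1 is uniform on $AR'$, so $\Pr[A]\ge1/n$. If $A$ occurs and $T'\le m$, the decision on $AF'$ meets $X$ with probability at least $1/m$. By (4),
$$\mathrm{sh}\ge\frac1m\Big(\Pr[A]-\frac1{2n}\Big)\ge\frac{\Pr[A]}{2m}\ge\frac{\mathrm d}{2m}.\qquad∎$$

### 7.3 Exact Foundedness

The function $\rho_\varepsilon$ is only approximately founded. Let us make it founded, at a cost that depends on the size of conflict-free sets.

**Theorem 4 (A Founded Variant).** For $0<\varepsilon\le1/2$, there is a $(\frac12-\varepsilon)$-stable decision function that always returns a naive extension containing the grounded extension and has the following property. If $AF\preceq_NAF'$, $|AR'|\le n$, and every conflict-free set of $AF'$ has at most $\alpha$ elements, then
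$$\mathrm d\le\max\{4m+1,\ 4\alpha/\varepsilon\}\cdot\mathrm{sh}.$$

*Proof.*

1. *Construction.* Let $G$ be the grounded extension, and call $K=AR\setminus(G\cup G^+)$ the *core*. There are no attacks between $G$ and $K$. Every member of $K$ has an attacker in $K$, since otherwise $G$ would defend it.

   If $K=\emptyset$, return $G$. Otherwise, draw $S$ from $\rho_\varepsilon(AF{\downarrow}_K)$. With probability $1-\varepsilon$, return $G\cup S$. With probability $\varepsilon$, choose $v\in S$ and an order of $K$ uniformly. Move the first attacker $u$ of $v$ to the front of the order, and return $G$ together with the greedy set of $K$.

   The result is a naive extension. The function is $(\frac12-\varepsilon)$-stable because $(1-\varepsilon)^2/2\ge\frac12-\varepsilon$.

2. *Core arguments are often attacked.* Let $AF=AF'-X$, and let $G'$, $K'$ and $S'$ refer to $AF'$. For $a\in K'$, the decision contains an attacker of $a$ from $K'$ with probability at least
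$$(1-\varepsilon)\Pr[a\in S'^+]+\frac\varepsilon\alpha\Pr[a\in S']\ge\frac\varepsilon\alpha\cdot\frac{1-\varepsilon}2\ge\frac\varepsilon{4\alpha}.$$
   Suppose that $X$ meets $G'$, or contains all attackers in $K'$ of some $a\in K'$. Then $\mathrm{sh}\ge\varepsilon/(4\alpha)$, and the claim follows from $\mathrm d\le1$. Assume from now on that neither case occurs.

3. *The grounded extension is unchanged.* The steps that build $G'$ remain valid in $AF$, so $G'\subseteq G$. In $AF$, the set $G'$ defends no member of $G'^+$, because $G'$ is conflict-free. It defends no member of $K'\setminus X$, because each has an attacker in $K'\setminus X$. Hence $G=G'$ and $K=K'\setminus X$. If $K'=\emptyset$, the two decisions agree. Otherwise, both cores are nonempty.

4. *Coupling.* We have $\mathrm{sh}\ge(1-\varepsilon)\Pr[S'\cap X\ne\emptyset]$. By Theorem 3, $S$ and $S'$ can be coupled to differ with probability at most $4m\cdot\mathrm{sh}$. When they agree, use the same coin, the same $v$, and the same order restricted to $K$. If the decision on $AF'$ avoids $X$, then the argument $u$, if one is chosen, is the same in both runs, and the decisions agree by (G). Thus $\mathrm d\le(4m+1)\,\mathrm{sh}$. ∎

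**Corollary 1 (The Price Is Logarithmic).** Fix $\beta\in(0,1/2)$. The infimum of $\kappa_\rho(n)$ over all $\beta$-stable decision functions is $\Theta(\log n)$, and one function attains this order for all $n$. The same holds for founded $\beta$-stable functions on any class of frameworks that includes all tournaments and has conflict-free sets of size $O(\log n)$.

*Proof.* Combine Theorem 2 with Theorems 3 and 4, using $\varepsilon=\frac12-\beta$. ∎

## 8. Cycles and Reference Independence

For deterministic agents, a single cycle is an obstacle (Proposition 1). For randomized agents, we now show that cycles can be handled as long as degrees are bounded. The *degree* of an argument is the number of arguments that attack it or that it attacks.

**Definition 10 (CF2 Lottery).** On the empty framework, return $\emptyset$. Otherwise, take an initial SCC $S$, and let $N$ be the greedy set of $AF{\downarrow}_S$ for a uniformly random order. Return the union of $N$ and the result of the same procedure, with fresh randomness, on $AF-(S\cup N^+)$.

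**Theorem 5 (Bounded Degree Gives a Bounded Price).** The distribution of the CF2 lottery does not depend on which initial SCCs are taken. The lottery is founded and modular, and its possible outcomes are exactly the CF2 extensions. If $AF\preceq_NAF'$ and $AF'$ has maximum degree at most $\Delta$, then
$$\mathrm d\le(\Delta+1)\cdot\mathrm{sh}.$$
In particular, the lottery is exactly reference independent and has price at most $n$.

*Proof.* Steps 1, 2 and 4 are inductions on the number of arguments.

1. Let $S$ and $\tilde S$ be distinct initial SCCs. There are no attacks between them, so each remains an initial SCC after the other has been processed. By induction, we may process it next. In either order, we draw independent sets $N$ and $\tilde N$ and continue on $AF-(S\cup\tilde S\cup N^+\cup\tilde N^+)$. The distribution is therefore well defined.

2. If there is one SCC, the outcomes are the naive extensions, since each is the greedy set of some order. Otherwise, list the SCCs as $S_1,\dots,S_k$ so that attacks between them go forward. By step 1, we may exhaust them in this order. When $S_1,\dots,S_{j-1}$ are exhausted, what remains of $S_j$ is $S_j\setminus(E\setminus S_j)^+$, and no other remaining argument attacks it. By induction, the outcomes on this part are exactly its CF2 extensions. This is the condition of Definition 2.

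3. An unattacked argument is an initial SCC, which gives foundedness. For modularity, process the parts of a disjoint union one after the other, and process an argument that attacks nothing last.

4. Let $AF=AF'-X$, and take an initial SCC $S$ of $AF'$. If $S$ contains some $x\in X$, then $x$ precedes all its neighbours in $S$ with probability at least $1/(\Delta+1)$, and is then accepted. So $(\Delta+1)\,\mathrm{sh}\ge1\ge\mathrm d$.

   Otherwise, $S$ is also an initial SCC of $AF$, and we draw the same $N$ in both frameworks. The two remainders again form a normal expansion, with distance $\mathrm d_N$ and share $\mathrm{sh}_N$. By induction,
$$\mathrm d\le\mathbb E[\mathrm d_N]\le(\Delta+1)\,\mathbb E[\mathrm{sh}_N]=(\Delta+1)\,\mathrm{sh}.\qquad∎$$

Theorems 1 and 5 both apply to the CF2 lottery. New arguments that it never accepts have no effect at all. New arguments that it accepts with arbitrarily small probability can reverse its decision almost surely. Exact reference independence therefore does not protect against decoys.

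## 9. Decoys in Dialogues

**Example (Auditing a Consultant).** As in the dialogue scenario of [1], a consultant normally expands a decision-maker's framework. An auditor sees that the consultant's arguments are accepted with probability at most $\delta$, and wants to conclude that the consultant had little influence.

By Theorem 1, no founded decision function justifies this conclusion for frameworks of all sizes. With more information, a conclusion is possible. Under $\rho_\varepsilon$, the probability of any event has changed by $O(\delta\,\varepsilon^{-2}\log(n/\varepsilon))$. Under the CF2 lottery, it has changed by at most $(\Delta+1)\delta$. These guarantees place no restriction on the cycles that the consultant adds.

## 10. Related Work

**Argumentation.** The closest work is [1], from which we take the question and the exact principle. Kampik, Nieves and Gabbay [2] study how to ensure reference independence along a sequence of decisions. Our functions depend only on the current framework, so our lower bounds do not cover agents who also use their earlier decisions. Cramer and van der Torre [13] study a related exact principle, the irrelevance of necessarily rejected arguments, for variants of CF2. Probability distributions over sets of arguments are studied by Hunter and Thimm [8] and Thimm et al. [19], and Brouat [16] derives such distributions from a game. We know of no earlier bound in argumentation on the effect of new arguments in terms of their acceptance probability.

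**Social choice.** On tournaments, foundedness is Condorcet consistency. The maximal lottery of a tournament [11] is $\frac12$-stable and is unchanged when alternatives of probability zero are deleted [12]. Theorem 2 and Proposition 3 show that this invariance is not robust. Proposition 2 shows that the price is unbounded for every Condorcet-consistent tournament rule. Holliday and Pacuit [18] study a qualitative notion of spoilers, and Molnar [17, Example 5.6] exhibits an influential candidate of probability zero for one particular lottery.

**Techniques.** Harutyunyan et al. [9, Lemma 2.3] prove, in graph-theoretic terms, that $\frac12$-stable distributions exist. Theorem 3 combines their weighting argument with multiplicative weights [10]. Property (G) of random greedy sets is familiar from dynamic algorithms [15]. Lemma 1 uses the idea that a stable algorithm cannot predict independent labels in its input, which is standard in adaptive data analysis [14]. Our construction makes the attack relation force such a prediction.

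## 11. Conclusion and Future Work

Conflict-freeness and the acceptance of unattacked arguments are incompatible with robust reference independence. No choice of semantics or of a lottery over extensions removes this conflict. For $\beta$-stable functions with fixed $\beta\in(0,1/2)$, the unavoidable price is logarithmic in the number of arguments. The lower bounds are worst-case statements about large frameworks.

Two questions remain open.

- **The price of foundedness alone.** On unrestricted frameworks, we prove only that the best price of a founded function lies between $\Omega(\sqrt{\log n/\log\log n})$ and $n$. If unattacked arguments need only be accepted with probability $1-\varepsilon$, for fixed $\varepsilon\in(0,1/2]$, the same lower bound holds and the upper bound improves to $O(\log n)$.
- **The size of the effect without modularity.** The constant $c$ in Theorem 1 depends on the decision function. We do not know whether one constant works for all founded functions.
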